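# Universal Adaptive Control with an Order Independent of the Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers for general nonlinear systems carry at least one state per unknown parameter. This work shows that the controller order need not depend on the number of parameters. The setting is a disturbance-free control-affine system with $n$ measured states and a parameter-dependent control Lyapunov function whose bounds are uniform in time. The parameters may be unmatched, and no bound on them is known. They may enter linearly or, more generally, with finite eluder dimension, as the weights of a tanh network do. A smooth time-varying controller of order $2n+6$ then regulates the state for every parameter and initial condition. A controller of order one does so for almost every parameter and initial condition, and this order is optimal. These are existence results, and the controller gains may grow without bound in time. Examples show that neither this growth nor a restriction on the parameterization can be avoided in general.

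## I. Introduction

A basic problem in adaptive control is to turn a family of stabilizing feedbacks, one for each value of an unknown parameter $\theta\in\mathbb R^p$, into a single controller. The problem is hardest for unmatched uncertainty, since the Lyapunov function then changes with the estimate. Lopez and Slotine [1] proposed an adaptation law for any linearly parameterized system with a family of control Lyapunov functions, called an *unmatched control Lyapunov function* (uclf). Their controller has $p+1$ states. This work shows that an uclf yields a controller whose order does not depend on $p$, even for many nonlinear parameterizations.

Earlier general designs store the whole parameter estimate. Global results were first obtained under matching or growth conditions [2], or from an adaptive control Lyapunov function [3]. The sequel [4] to [1] uses $2p$ states and a known compact parameter set. Closest to the present work is the event-triggered controller of Karafyllis, Kontorinaki and Krstic [5]. It needs no excitation or growth condition, but it is hybrid, assumes linear parameterization, and stores a $p\times p$ matrix. Scalar adaptation laws are available for triangular systems, where the uncertainty can be dominated [6]. Mårtensson's controller [7] and its nonlinear extensions [8], [9] sweep a scalar through candidate feedbacks until a stabilizing one is found. An uclf, however, does not guarantee that any countable list of feedbacks contains a stabilizing one (Example 1).

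The main contribution is a pair of bounds on the controller order. Both assume an uclf (Definition 1) and finite eluder dimension (Definition 2). The second assumption holds for every linear parameterization.

- Order $2n+6$ suffices for every parameter and initial condition (Theorem 1). This is below the order in [1] whenever $p>2n+5$.
- Order one suffices for almost every parameter and initial condition (Theorem 2). Order zero does not (Example 1).

To our knowledge, no bound independent of $p$ was previously known at this level of generality. The controllers depend explicitly on time, and no robustness to noise is claimed.

Several ideas are borrowed. A state-dependent adaptation rate is central to [1]. The observation that estimates consistent with past data can be wrong only finitely often underlies [5]. The eluder dimension is due to Russo and Van Roy [10]. Projection onto the skeleton of a generically shifted grid comes from the Federer–Fleming deformation theorem [11], and colored coverings are used as in Ostrand [12]. The new step for Theorem 1 is to use these tools to record an arbitrarily long trajectory in $2n+3$ numbers. The recording fails for some parameters, but no parameter is exceptional in all of $p+1$ attempts.

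*Notation:* $|\cdot|$ is the maximum norm, $K_j=[-j,j]^p$, and $\mathcal H^s$ is Hausdorff measure. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. We write $z=(x,t)$ and define *boxes* and open *targets* by
$$D(R,T)=\{|x|\le R,\ |t|\le T\},\qquad G_\epsilon=\{|x|<\epsilon,\ t>1/\epsilon\}.$$
The function $S$ is smooth, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and is strictly increasing in between.

## II. Problem Formulation

Consider the system
$$\dot x=F(x,u,t,\theta):=f(x,t,\theta)+B(x,t,\theta)u, \tag{1}$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and $\theta\in\mathbb R^p$ is constant and unknown. The maps $f$ and $B$ are known and locally Lipschitz. The state is the error from a desired trajectory that does not depend on $\theta$, so the goal is $x\to0$. The model in [1] is the case $F=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u$.

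We seek a controller
$$\dot\rho=\upsilon(x,t,\rho),\qquad \dot\mu=\upsilon(x,t,\rho)H(x,t,\mu,\rho),\qquad u=\kappa(x,t,\mu,\rho), \tag{2}$$
with $\rho\in\mathbb R$ and globally defined smooth maps $\upsilon>0$, $H$ and $\kappa$. Its *order* is $1+\dim\mu$. The tuple $(\theta,x_0,t_0,\mu_0,\rho_0)$ is called the *data* of a closed-loop solution.

## III. Adaptive Control of Low Order

### A. Overview

We first state the hypotheses and the main theorem. We then describe finite *programs* and show that a sequence of programs can be executed by a controller (2). The main theorem follows by constructing programs that need little memory. Finally, the memory $\mu$ is removed at the cost of a null set of data.

### B. Hypotheses and Main Theorem

**Definition 1** (cf. [1]). A $C^1$ function $V_\theta(x,t)$ of $(x,t,\theta)$ is an *uclf* if there is a continuous function $Q_\theta(x,t)$ with
$$\inf_{u}\Big\{\frac{\partial V_\theta}{\partial t}+\frac{\partial V_\theta}{\partial x}F(x,u,t,\theta)\Big\}\le -Q_\theta(x,t), \tag{3}$$
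and if, for each cube $K=K_j$, there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that
$$\alpha_1(|x|)\le V_\theta(x,t)\le\alpha_2(|x|),\qquad Q_\theta(x,t)\ge\alpha_3(|x|)$$
for all $x$, $t$ and $\theta\in K$. A *certainty equivalence feedback* is a locally Lipschitz map $k(x,t,\theta)$ that makes the expression in braces at most $-Q_\theta/2$ everywhere.

This is the definition in [1], with the bounds explicitly required to be uniform in $t$ and locally uniform in $\theta$. The next definition is the zero-tolerance version of the one in [10]. Write $v=(x,u,t)$.

**Definition 2.** Pairs $(v_a,g_a)$, $a=0,1,\dots$, with $g_a\in K$ form an *eluder sequence* in $K$ if, for some $\theta\in K$,
$$F(v_a,g_a)\ne F(v_a,\theta)\ \text{ for all } a,\qquad F(v_a,g_b)=F(v_a,\theta)\ \text{ for all } a<b.$$
System (1) has *finite eluder dimension* if, for each cube $K=K_j$, the lengths of these sequences have a finite bound $L$.

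**Proposition 1.** *System (1) has finite eluder dimension in each of the following cases.*

*(a) $F$ is affine in $\theta$.*

*(b) $F(v,\theta)=\Psi(\varphi(v),\theta)$, where $\varphi$ is any map into a set $Y\subset\mathbb R^q$, each $\Psi(y,\cdot)$ is real analytic on $\mathbb R^p$, and each restriction of $\Psi$ to $Y\times K_j$ is definable in $\mathbb R_{\mathrm{an},\exp}$.*

*Proof.* In case (a), the triangular conditions of Definition 2 make the vectors $g_a-\theta$ linearly independent. Hence $L\le p$.

For (b), we use that $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition [13]. Thus the sets of a definable family split into boundedly many connected analytic manifolds, which again form definable families.

We show by induction on $l$ that, for each definable family of subsets of $K$ of dimension at most $l$, the eluder sequences with all $g_a$ in one member have bounded length. The case $l=-1$, of empty sets, is trivial. Subsequences of eluder sequences are eluder sequences. By the pigeonhole principle, we may therefore assume that each member $X$ is a connected analytic manifold.

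The analytic map $\Psi(\varphi(v_0),\cdot)-\Psi(\varphi(v_0),\theta)$ is nonzero at $g_0$. Its zero set in $X$ therefore has empty relative interior, and so has dimension below $l$. This set contains $g_1,g_2,\dots$. All such proper zero sets form a definable family, to which the induction hypothesis applies. ∎

Case (b) includes $F=f(x,t)+A(x,t)\mathcal N(\varphi(x,t),\theta)+B(x,t)u$, where $\mathcal N$ is a network of any fixed size with tanh, logistic, softplus or Gaussian units, and all its weights are unknown.

**Theorem 1.** *Suppose that (1) has an uclf and finite eluder dimension. Then there is a controller (2) of order $2n+6$ with the following properties.*

*(i) For all data, the solution exists on $[t_0,\infty)$, the signals $x$, $\mu$ and $\rho/(1+t^2)$ are bounded, and $x(t)\to0$. The bounds and the convergence are uniform on compact sets of data.*

*(ii) If $F(0,0,t,\theta)\equiv0$, then $\sup_{t\ge t_0}|x(t)|\to0$ as $x_0\to0$, uniformly on compact sets of the other data. Thus $x=0$ is globally asymptotically stable.*

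*(iii) If a certainty equivalence feedback $k$ is given, the input can be taken to be $u=k(x,t,\hat\theta)$. Here $\hat\theta(x,t,\mu,\rho)$ is smooth and satisfies $\limsup_{t\to\infty}|\hat\theta|\le|\theta|+2$. In this version, (ii) also requires $k(0,t,\theta)\equiv0$.*

*Remark 1.* In the coordinate $\rho/(1+t^2)$, the controller is still smooth and all its states are bounded. In version (iii), the input is also bounded if $k$ is bounded on bounded sets of $(x,\theta)$, uniformly in $t$.

*Remark 2.* We do not use [1, Theorem 1], which needs a further condition to keep its variable $\rho$ finite. For $\dot x=-\theta x+u$ and $V_\theta=e^{-\theta}x^2$, its adaptation law gives, in the notation of [1],
$$\dot\upsilon=-2\Gamma\upsilon^2V_{\hat\theta}^2/(V_{\hat\theta}+\eta)<0\qquad(x\neq0).$$
The equations for $(x,\hat\theta,\upsilon)$ do not involve the shape of the function $\upsilon(\rho)$. If its infimum is close enough to its initial value, then $\rho\to-\infty$ in finite time.

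### C. Programs

We begin with the known-parameter problem. For a cube $K$, put
$$\gamma(r)=\alpha_1^{-1}(\alpha_2(2r))\ge2r.$$
A *nominal solution* for $\theta$ solves $\dot x=F(x,k(x,t,\theta),t,\theta)$.

**Lemma 1.** *For $R,\epsilon>0$ there are $\tau>0$ and a smooth feedback $k$, vanishing at $x=0$, such that the nominal solutions for $\theta\in K$ satisfy:*

*(N1) if $|x(t_1)|\le r$ and $r\ge\epsilon$, then $|x(t)|\le\gamma(r/2)$ for $t\ge t_1$;*

*(N2) if $|x(t_1)|\le R$, then $|x(t)|<\epsilon$ for $t\ge t_1+\tau$.*

*Any certainty equivalence feedback also satisfies (N1) and (N2).*

*Proof.* Choose $\delta>0$ with $\alpha_2(\delta)<\alpha_1(\epsilon)$. Near each point with $x\ne0$, some constant input gives $\dot V_\theta<-Q_\theta/2$. As in [14], join these inputs by a partition of unity, and then cut off near $x=0$. This gives $\dot V_\theta\le-Q_\theta/2$ for $|x|\ge\delta$. Hence $V_\theta$ decreases at rate at least $\alpha_3(\delta)/2$ whenever $V_\theta\ge\alpha_2(\delta)$. Both claims follow, with $\tau=2\alpha_2(R)/\alpha_3(\delta)$. ∎

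For version (iii) of Theorem 1, the given feedback is used wherever Lemma 1 is invoked.

**Definition 3.** A *program* is a finite list of instructions acting on $(z,\mu)$. There are two kinds.

- A *move* fixes $\mu$ and follows, for $0\le s\le1$, the equation
$$\frac{dz}{ds}=w(z)\,\big(F(x,k(z,g),t,\theta),\,1\big). \tag{4}$$
Here $w\ge0$ is smooth with compact support, $k$ comes from Lemma 1, and the *guess* $g(z,\mu,s)\in\mathbb R^p$ is smooth and bounded. The move also carries a compactly supported smooth cutoff $\chi(z)\in[0,1]$, equal to $1$ on $\operatorname{supp}w$.
- An *update* replaces one coordinate $\mu_i$ by $\psi(z,\mu)$, where $\psi$ is smooth, $|\psi|\le3$ and $\partial\psi/\partial\mu_i\ge0$.

Where $w=0$, a move takes no time. Every set containing $\operatorname{supp}w$ is invariant under the move.

Given numbers $0<r_j\le1/j$, say that a program *handles* $(z,\theta)$ at level $j$ if, started from $z$ and any $\mu$:

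(H1) it ends in $G_{r_{j+1}/2}$;

(H2) if $|x|\le r_j$ initially, then $|x|\le1/j$ and $|\chi g|\le|\theta|+1$ throughout.

For $T\ge1$, let $X(j,T)=D(T,T)\times K_j$.

**Lemma 2.** *Fix $\dim\mu$ and the sequence $(r_j)$.*

*(a) Suppose that, for all $j$ and $T$, some program handles all of $X(j,T)$ at level $j$. Then a controller of order $1+\dim\mu$ has properties (i)–(iii) of Theorem 1.*

*(b) Suppose that, for all $j$, $T$ and every finite Borel measure on $X(j,T)$, some program handles $X(j,T)$ at level $j$ outside a set of measure at most $2^{-j}$. Then, for every Borel probability measure on the data, a controller of order $1+\dim\mu$ has properties (i) and (iii) almost surely, without the uniformity claim.*

The proof is in the Appendix. The controller executes the program of level $j$ while $\rho$ crosses $[j,j+1]$.

### D. Proof of Theorem 1

Put $N=n+1$ and $d=2N+1$, and let $\dim\mu=d+2=2n+5$. The main work is the following lemma.

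**Lemma 3.** *For each cube $K$ there is $\Gamma\in\mathcal K_\infty$, with $\Gamma(r)\ge r$, having the following property. For all $R,T,\epsilon>0$, some program takes $D(R,T)$ into $G_{\Gamma(\epsilon)}$ for every $\theta\in K$ and every $\mu$. Its guesses lie in $K$, its cutoffs $\chi$ vanish on $G_\epsilon$, and its functions $w$ are supported in a box $D(\Gamma(R),T')$ with $T'\ge T$.*

*Proof.* **Step 1: Trials.** Apply Lemma 1 to $R$ and $\min(\epsilon,R)$, and increase $\tau$ so that $\tau>T+1/\epsilon$. Choose $0\le w\le\tau$ with
$$w=\tau\quad\text{on}\quad D(\gamma(R/2),T+\tau)\setminus G_{3\epsilon/2}.$$
Take its support inside $D(\gamma(R),T+\tau+1)$ and disjoint from $\overline{G_\epsilon}$, and take $\chi=0$ on $G_\epsilon$. Call this move, with its guess still unspecified, a *trial*.

With the correct guess $g=\theta$, the trial takes $D(R,T)$ into $G_{\gamma(\epsilon)}$. Indeed, it follows a nominal solution for at most $\tau$ units of time. If it never entered $G_{3\epsilon/2}$, it would follow that solution for exactly $\tau$ units and end in $G_\epsilon$, a contradiction. Once it has entered $G_{3\epsilon/2}$, it stays in $G_{\gamma(\epsilon)}$ by (N1).

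Iterate this construction from $D_0=D(R,T)$ and $\epsilon_0=\epsilon$. We obtain trials $\ell=1,2,\dots$, increasing boxes $D_\ell$, and numbers $\epsilon_\ell=\gamma(\epsilon_{\ell-1})$. Whatever the guess, trial $\ell$ keeps $D_{\ell-1}$ inside $D_\ell$. Say that it *succeeds* if it ends in $G_{\epsilon_\ell}$. After a success, all later trials leave $z$ fixed.

We use $(p+1)(L+1)(d+1)$ trials, and let $\Gamma$ be the corresponding iterate of $\gamma$. They are divided into $p+1$ *rounds*. Each round has $L+1$ *batches* of $d+1$ trials. It remains to choose the guesses so that some trial always succeeds.

**Step 2: Finitely many samples suffice.** Let $P_\ell(z,g,\theta)$ be the path of trial $\ell$ from $z$, with constant guess $g$ and true parameter $\theta$. We claim that some integer $M$ has the following property.

> (∗) Take trials $\ell_0<\dots<\ell_L$, parameters $\theta,g_0,\dots,g_L\in K$, and points $z_a,z_{ab}\in D_{\ell_a-1}$. Suppose that, for all $a<b$, the paths $P_{\ell_a}(z_a,g_a,\theta)$ and $P_{\ell_a}(z_{ab},g_a,g_b)$ differ by at most $1/M$ at $s=0,1/M,\dots,1$. Then one of the paths $P_{\ell_a}(z_a,g_a,\theta)$ succeeds.

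Otherwise, take counterexamples with $M\to\infty$. Pass to a subsequence on which the trial indices are constant and all points and parameters converge. In the limit the compared paths coincide. None of the paths $P_{\ell_a}(z_a,g_a,\theta)$ succeeds, because the targets are open.

Differentiating the coinciding paths gives $F(v,g_b)=F(v,\theta)$ for $b>a$, at every point $v=(x,u,t)$ of the $a$th path where $w>0$. If this also held for $b=a$, that path would be $P_{\ell_a}(z_a,g_a,g_a)$, which succeeds. So it fails for $b=a$ at some such point $v_a$. The pairs $(v_a,g_a)$ form an eluder sequence of length $L+1$, a contradiction.

Split each trial into $M$ moves, each using $w/M$. The $N$ coordinates of $z$ will be stored, one at a time, at the start of the trial and after each of these moves.

**Step 3: Storing one number.** Call $\xi=(\mu_1,\dots,\mu_d)$ the *record*, and put $y=(\xi,\mu_{d+1})$. Each round begins by setting $\xi=0$. Let $T^*$ bound $|z|$ on the last box.

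A store has a mesh $\delta>0$, a shift $\omega\in\mathbb R^{d+1}$, and a vector $\lambda\in\mathbb R^d$ with $|\lambda|\le\delta$. Write $\bar y_i=(y_i-\omega_i)/\delta$, and define
$$\sigma(y)=\frac14\prod_{\substack{I\subset\{1,\dots,d+1\}\\ \#I=N+1}}\Big(\frac1{N+1}\sum_{i\in I}\sin^2\pi\bar y_i\Big),\qquad q(r,\sigma)=\lfloor r\rfloor+S\Big(\frac{r-\lfloor r\rfloor}{\sigma}\Big).$$
For $0<\sigma<1$, the function $q$ is smooth and nondecreasing in $r$, and $|q-r|\le1$. To store the coordinate $z_l$, perform in order
$$\begin{aligned}
\mu_{d+1}&\leftarrow z_l/T^*,\\
\mu_{d+2}&\leftarrow\sigma(y),\\
\mu_i&\leftarrow\omega_i+\delta\,q(\bar y_i,\mu_{d+2}) &&(i\le d+1),\\
\mu_i&\leftarrow\mu_i+\lambda_i\mu_{d+1} &&(i\le d).
\end{aligned} \tag{5}$$

The third line is undefined when $\sigma(y)=0$, that is, when at least $N+1$ of the $\bar y_i$ are integers. We then say that the store *fails*. This singularity is removed in Step 6. A store changes $\xi$ by at most $3\delta$. The $\nu$th store of a round will have $3\delta\le2^{-\nu}$, so $|\xi|\le1$ and all values in (5) lie in $[-2,2]$.

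Suppose that $\sigma=\sigma(y)>0$. At most $N$ of the $\bar y_i$ have fractional part in $(0,\sigma)$, since otherwise $\sigma\le\pi^2\sigma^2/4$, contradicting $\sigma\le1/4$. The third line therefore moves $y$, by at most $\delta$, into a finite union $Z$ of closed $N$-dimensional faces of the grid.

Differences of points of $Z$ lie in finitely many linear subspaces of $\mathbb R^{d+1}$, each of dimension at most $2N+1=d$. Choose $\lambda$ so that $(-\lambda,1)$ lies in none of them. The map $y\mapsto\xi+\lambda\mu_{d+1}$ is then injective on the compact set $Z$. Hence there is $\delta'>0$ such that
$$\text{new records within }\delta'\ \Longrightarrow\ \text{vectors }y\text{ after the first line within }3\delta. \tag{6}$$
The choices are made in the order $\delta,\omega,\lambda,\delta'$, and any shift $\omega$ is allowed.

**Step 4: The guesses in one round.** A *run* is an execution of the round from a pair $(z,\theta)\in D\times K$, where $D$ is the initial box of the round. A run *survives* as long as none of its stores fails. We construct the instructions in their order of execution.

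Put $\delta'_0=1$, and choose the mesh of store $\nu$ so that
$$3\delta_\nu\le\min\Big\{2^{-\nu},\ \frac{\delta'_{\nu-1}}{4(d+1)},\ \frac1{MT^*}\Big\}.$$
Applying (6) repeatedly gives the following fact.

> (∗∗) Suppose two surviving runs have records within $\delta'_\nu$ after store $\nu$. Then all coordinates stored so far differ by at most $1/M$. Their records after each earlier store $\nu'$, including $\nu'=0$, differ by at most $\delta'_{\nu'}/(4(d+1))$.

Suppose a batch begins after $\nu$ stores, and put $h=\delta'_\nu/(d+1)$. For $c=0,\dots,d$, the cubes of *color* $c$ are
$$h\big((d+1)\mathbf m+c\mathbf 1+[0,d]^d\big),\qquad \mathbf m\in\mathbb Z^d.$$
Each coordinate of a point excludes at most one color, so these cubes cover $\mathbb R^d$. Let $C^+$ be the closed $h/4$-neighborhood of a cube $C$. For distinct cubes of the same color, these neighborhoods are at least $h/2$ apart.

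Only finitely many cubes contain the record of a surviving run. For each such cube $C$, select one such run as its *witness*, and let $\theta_C$ be the parameter of that run.

Assign one color to each trial of the batch. Consider a move in the trial of color $c$. For each selected cube $C$ of that color, let $X_C$ be the set of current records of those surviving runs whose record at the start of the batch lay in $C^+$. By (∗∗), the finitely many sets $X_C$ are at positive distance from one another. There is therefore a smooth map $g:\mathbb R^d\to K$ equal to $\theta_C$ on each $X_C$. Use $g(\xi)$ as the guess for this move.

We claim that every run surviving the whole round has a successful trial. For each batch $b$, choose a cube $C_b$ containing the record of the run at the start of that batch. Let $\ell_b$ be the trial of its color. Throughout that trial, the run uses the constant guess $g_b=\theta_{C_b}$.

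The witness of $C_b$ has true parameter $g_b$. Since $C_b$ has diameter less than the relevant $\delta'_\nu$, fact (∗∗) applies to the run and this witness. For $a<b$, the witness therefore began batch $a$ with its record in $C_a^+$. It used the same guess $g_a$ in trial $\ell_a$, and its samples were within $1/M$ of those of the run. The claim now follows from (∗).

**Step 5: Choosing the shifts.** We use two facts about Hausdorff measure.

- If $s>0$ and $\mathcal H^s(E)=0$, then $\mathcal H^{s+N}(D\times E)=0$. To see this, cover $D\times U$, for $U$ of small diameter $r$, by $O(r^{-N})$ sets of diameter $O(r)$.
- If $s\ge0$, $\mathcal H^{s+l}(A)=0$ and $Y:A\to\mathbb R^l$ is locally Lipschitz, then almost every fiber of $Y$ is $\mathcal H^s$-null. This follows from Eilenberg's inequality [11, 2.10.25].

Number the rounds $r=0,\dots,p$. Let $O_r$ be the set of $\theta\in K$ for which *every* run of round $r$ with parameter $\theta$ survives. Put $E_0=K$ and $E_{r+1}=E_r\setminus O_r$. We choose the shifts so that
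$$\mathcal H^{p+1-r}(E_r)=0,\qquad r=0,\dots,p+1. \tag{7}$$

This holds for $r=0$. Assume it for some $r\le p$, so that $D\times E_r$ is $\mathcal H^{(p-r)+(N+1)}$-null. Consider a store in round $r$, with all earlier instructions fixed. The runs surviving so far form a relatively open subset of $D\times K$. On this set, the vector $y$ after the first line of (5) is a locally Lipschitz function of $(z,\theta)$. It does not depend on the new shift $\omega$.

The store fails only if $y_I=\omega_I+\delta\mathbf m$ for some set $I$ of $N+1$ indices and some $\mathbf m\in\mathbb Z^I$. There are countably many pairs $(I,\mathbf m)$. By the second fact, for almost every $\omega$, the runs in $D\times E_r$ that fail at this store form an $\mathcal H^{p-r}$-null set. Choose such an $\omega$ at every store. The set $E_{r+1}$ is the projection onto $K$ of finitely many such null sets, which proves (7).

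Since $\mathcal H^0$ is counting measure, $E_{p+1}$ is empty. Thus $O_0,\dots,O_p$ cover $K$.

**Step 6: Removing the singularity.** Each $O_r$ is relatively open, because the initial box of round $r$ is compact. Choose compact sets $K^{(r)}\subset O_r$ that still cover $K$. By compactness, there is $\sigma_0\in(0,1/4)$ such that $\sigma(y)\ge\sigma_0$ at every store of every run of round $r$ with $\theta\in K^{(r)}$.

In the third line of (5), first pass $\mu_{d+2}$ through a smooth function with values in $(0,1)$ that is the identity on $[\sigma_0,1/4]$. Also compose each right-hand side of (5) with a smooth nondecreasing function, bounded by $3$, that is the identity on $[-2,2]$. Every assignment is now an update in the sense of Definition 3, and the runs just mentioned are unchanged.

Finally, let $\theta\in K$ and choose $r$ with $\theta\in K^{(r)}$. Whatever happens in the earlier rounds, round $r$ starts in its initial box and resets the record. By Step 4, one of its trials succeeds. The program therefore ends in $G_{\Gamma(\epsilon)}$. ∎

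*Proof of Theorem 1.* Let $\Gamma_i$ be the function of Lemma 3 for $K_i$. Put $\Lambda_j=\Gamma_j\circ\dots\circ\Gamma_1$ and $r_j=\Lambda_j^{-1}(1/j)$. Given $j$ and $T$, choose $\epsilon$ with $\Gamma_j(\Lambda_j(\epsilon))=r_{j+1}/2$.

Concatenate the programs of Lemma 3 for $K_1,\dots,K_j$. Build the first for $D(r_j,T)$ and $\epsilon$, and each later one for the final box and target of its predecessor. Append one more program for $K_j$. Build it for the number $\Lambda_j(\epsilon)$ and for a box containing $D(T,T)$ and all the earlier boxes.

Let $(z,\theta)\in X(j,T)$. The last program starts in its initial box, which gives (H1). If also $|x|\le r_j$, let $i=\max(1,\lceil|\theta|\rceil)$. The first $i$ programs keep $|x|\le\Lambda_j(r_j)=1/j$ and use guesses of norm at most $i\le|\theta|+1$. The $i$th program reaches its target, on which all later cutoffs vanish. This gives (H2). Lemma 2(a) now yields a controller of order $d+3=2n+6$. ∎

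### E. A Controller with One State

Theorem 1 must treat every trajectory, including those on the boundary between two decisions. If a null set of data may be ignored, the memory $\mu$ is unnecessary. The history can instead be encoded in the time at which $\rho$ reaches a given value.

**Theorem 2.** *Suppose that (1) has an uclf and finite eluder dimension. For every Borel probability measure on $(\theta,x_0,t_0,\rho_0)$ there is a smooth controller*
$$\dot\rho=\upsilon(x,t,\rho),\qquad u=\kappa(x,t,\rho),\qquad\rho\in\mathbb R,$$
*such that, almost surely, the solution exists on $[t_0,\infty)$, $\rho/(1+t^2)$ is bounded, and $x(t)\to0$. If a certainty equivalence feedback $k$ is given, one can take $u=k(x,t,\hat\theta(x,t,\rho))$, with $\hat\theta$ smooth and $\limsup_{t\to\infty}|\hat\theta|\le|\theta|+2$ almost surely.*

The proof is in the Appendix. A Gaussian measure gives the conclusion for Lebesgue-almost all data.

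## IV. Examples

### A. Example 1: Order Zero Is Not Enough

Choose smooth nonnegative functions $\beta_1,\beta_2,\beta_3$ of period one. Within one period, $\beta_1$ is supported in $(0,1/3)$ and has integral one, $\beta_2$ is supported in $(1/2,1)$, and $\beta_3\not\equiv0$ is supported where $\beta_2=1$. Let $\phi\ge0$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. Consider
$$\dot x=S(x_1-1)\begin{bmatrix}-\beta_3(x_2)\,\phi(e^{x_2}x_4)\\ 1\\ \beta_1(x_2)\,u\\ \beta_2'(x_2)(x_3-\theta)\end{bmatrix}-\big(1-S(x_1-1)\big)x. \tag{8}$$
This system is linearly parameterized, with $p=1$. While $x_1\ge2$, the quantity $c=x_4-\beta_2(x_2)(x_3-\theta)$ is constant. Thus $x_4=c$ when $\beta_1\neq0$, and $x_4=c+x_3-\theta$ when $\beta_3\ne0$.

To obtain an uclf, apply $u=2(\theta-x_3-x_4)$. While $x_1\ge2$, we have $c+x_3-\theta=O(e^{-2t})$. So the argument of $\phi$ tends to zero on the support of $\beta_3$, and $x_1$ must fall below $2$. The state then enters $\{x_1<1\}$ in finite time, after which $\dot x=-x$.

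It follows that $V_\theta(x_0)=\int_0^\infty x(t)^\top x(t)\,dt$ is finite, smooth and positive definite, with $\dot V_\theta=-x^\top x$. For bounded $\theta$, the estimate $|\dot x|\le C(1+|x|)$ makes it uniformly radially unbounded. Hence it is an uclf.

Now apply any locally Lipschitz feedback $u=\kappa(x,t)$. Start with $x_1>2$ and $x_2\in(J,J+1/3)$, where $J\ge2$ is an integer. Until $x_1$ moves, the state is independent of $\theta$ whenever the input acts. Hence there are numbers $c_j$, independent of $\theta$, such that $x_4=c_j-\theta$ when $\beta_3\ne0$ and $x_2\in[j,j+1]$.

If $|\theta-c_j|\ge e^{-j}$ for all $j\ge J$, then $x_1$ never moves while the solution exists. So, from each such initial state, regulation is possible only for a set of $\theta$ of measure at most $2\sum_{j\ge J}e^{-j}<1/2$. Regulation therefore fails on a set of data of positive Lebesgue measure, and **the order in Theorem 2 is optimal**.

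Letting $J\to\infty$ shows that each static feedback is globally stabilizing only for a null set of $\theta$. No countable list of such feedbacks covers all parameters.

### B. Example 2: Smooth Parameterization Is Not Enough

Delete the last equation of (8), and replace $x_4$ by $x_3-\theta$ in the first. The feedback $u=2(\theta-x_3)$ gives an uclf by the same argument.

The entire state history is now independent of $\theta$ until $x_1$ moves. The argument of Example 1 therefore applies to locally Lipschitz dynamic controllers of any order. Finite eluder dimension cannot be replaced by smoothness in either theorem, even when $p=1$.

### C. Example 3: Low Order Requires Growing Gains

The scalar system
$$\dot x=u-\sum_{i=1}^p\theta_i\sin(it)$$
has the uclf $V=x^2$. Consider a controller $\dot\xi=h(x,\xi,t)$, $u=\kappa(x,\xi,t)$ of order $l<p$. Suppose that $h$ and $\kappa$ are continuous, and Lipschitz in $(x,\xi)$ on bounded sets, uniformly in $t$.

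Let $\Theta_R$ be the set of parameters for which some solution has $|(x,\xi)|\le R$ and $x\to0$. Integration by parts gives, along such a solution,
$$\pi\theta_i=\int_{2\pi j}^{2\pi(j+1)}u\sin(it)\,dt+o(1)\qquad(j\to\infty).$$
For two such solutions, Gronwall's inequality then gives
$$|\theta-\theta'|\le C_R\,|\xi(2\pi j)-\xi'(2\pi j)|+o(1).$$
Every finite $\epsilon$-separated subset of $\Theta_R$ therefore has $O(\epsilon^{-l})$ elements as $\epsilon\to0$. Since $l<p$, each $\Theta_R$ is Lebesgue-null.

Thus a controller of order below $p$ with bounded states cannot have time-uniform Lipschitz constants, even if regulation is required only for almost every $\theta$.

## V. Concluding Remarks

Given an uclf and finite eluder dimension, the number of unknown parameters does not determine the order of a smooth adaptive controller. Order $2n+6$ suffices for all data, and the least order that always suffices for almost all data is one. The constructions rely on exact measurements and unlimited precision, and Example 3 shows that growing gains are unavoidable in general.

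The least order needed for all data is not determined here. It lies between $1$ and $2n+6$ for $n\ge4$, and we do not know whether it must grow with $n$. The trade-off between order and tolerance to noise is also open, as is the extension to the parameter-dependent reference trajectories considered in [1].

## VI. Appendix

### A. From Programs to Smooth Controllers

*Proof of Lemma 2.* Define the idle input $u^\circ(z)$ to be $0$, or $k(z,0)$ in version (iii). Choose a smooth $\eta(z)>0$ such that
$$\eta(z)\,\big|\big(F(x,u^\circ(z),t,\theta),1\big)\big|\le1\quad\text{whenever }|\theta|\le|z|. \tag{9}$$
We take $\upsilon=1/(W(z,\rho)+c(\rho)\eta(z))$, with $W\ge0$ and $0<c\le1$. With $\rho$ as the independent variable, the closed loop is
$$\frac{dz}{d\rho}=(W+c\eta)\,(F,1),\qquad\frac{d\mu}{d\rho}=H. \tag{10}$$
Unless stated otherwise, $W$, $H$ and $\hat\theta$ are zero and $u=u^\circ$. Put $c=1$ for $\rho\le1$, and $T_1=1$.

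*Construction on $[j,j+1]$.* Take a program for level $j$ and $T=T_j$. In case (b), use the law of $(z(j),\theta)$ on the event $\{\rho_0\le j\}$, restricted to $X(j,T_j)$. This law depends only on the construction for $\rho\le j$.

Assign consecutive disjoint closed intervals in $(j,j+1)$ to the instructions. On each interval, choose a smooth nondecreasing $s(\rho)$ from $0$ to $1$ that is constant near the ends. Also choose a smooth $\beta(\rho)\in[0,1]$, supported in the interior and equal to $1$ where $s'\ne0$.

For a move, put $W=s'w$ and $\hat\theta=\beta\chi g$. Put $u=\beta\chi k(z,g)$, or $u=k(z,\hat\theta)$ in version (iii). If $c$ were zero, (10) would execute the move exactly.

For an update, put $\zeta=(1-\lambda)s(\rho)$ with $0<\lambda<1$. The map
$$\mu_i\mapsto(1-\zeta)\mu_i+\zeta\psi(z,\mu)$$
has derivative at least $\lambda$, so it is a diffeomorphism of $\mathbb R$. Let $\mu^\circ$ be $\mu$ with $\mu_i$ replaced by its preimage, and put
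$$H_i=\frac{\zeta'}{1-\zeta}\big(\psi(z,\mu^\circ)-\mu_i\big). \tag{11}$$
If $c$ were zero, this would replace $\mu_i$ by $\lambda\mu_i+(1-\lambda)\psi(z,\mu)$.

Thus, for $c=0$ and $\lambda\to0$, (10) reproduces the program uniformly for $(z,\theta)\in X(j,T_j)$ and $|\mu|\le j$. Fix a small $\lambda$. Then extend $c$ smoothly to $[j,j+1]$, keeping it positive and constant near both ends, with $\int_j^{j+1}c$ small. By Gronwall's inequality, we can arrange that $z$ and $\hat\theta$ differ from the program's $z$ and $\beta\chi g$ by less than $r_{j+1}/2$ for all these initial values.

Finally, let $R_j\ge T_j$ bound $|z|$ on the supports of the cutoffs of this program, and put $T_{j+1}=R_j+2$. Note that $T_j\ge j$.

*Every solution reaches the design range.* By (11), $|\mu|\le\max(3,|\mu_0|)$. By (9), $|dz/d\rho|\le1$ on $[j,j+1]$ whenever $|z|>\max(R_j,|\theta|)$. For $\rho\le1$, the same holds whenever $|z|>|\theta|$. Hence solutions of (10) exist for all $\rho\ge\rho_0$.

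For $j\ge\max(1,|\theta|,\rho_0)$ we obtain $|z(j+1)|\le\max(|z(j)|,R_j)+1$. Therefore
$$|z(j+1)|-T_{j+1}\le\max\{|z(j)|-T_j,\,0\}-1.$$
So there is $J$ such that $(z(j),\theta)\in X(j,T_j)$ and $|\mu|\le j$ for all $j\ge J$. One $J$ serves for any compact set of data. In case (b), the Borel–Cantelli lemma lets us almost surely enlarge $J$ so that $(z(j),\theta)$ is handled for all $j\ge J$.

*Convergence.* By (H1) and the error bound, $z(j)\in G_{r_j}$ for $j>J$. By (H2), it follows that
$$|x|\le2/j,\qquad|\hat\theta|\le|\theta|+2,\qquad t>j\qquad\text{for }\rho\in[j,j+1],\ j>J.$$
Time is strictly increasing in $\rho$ and tends to infinity. The solution therefore exists for all $t\ge t_0$, satisfies $x\to0$, and eventually has $\rho\le t+1$. In case (a), convergence is uniform on compact sets of data because $t(j)\le T_j$. Continuous dependence on $[\rho_0,J+1]$ gives the uniform bounds.

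*Stability.* Under the assumptions of (ii), $x_0=0$ implies $x\equiv0$. Given a compact set of data and $\epsilon>0$, choose $j>J$ with $2/j<\epsilon$. Then $|x|<\epsilon$ for $\rho\ge j$. Continuous dependence gives the same bound on $[\rho_0,j]$ when $x_0$ is small. ∎

### B. Programs without Memory

*Proof of Theorem 2.* We verify the hypothesis of Lemma 2(b) with $\dim\mu=0$. For $K=K_j$, let $\Gamma(r)$ be the $(L+1)$-fold iterate of $2\gamma$, evaluated at $3r$. Define $r_j$ by $\Gamma(r_j)=1/(2j)$.

Fix $j$, $T$ and a finite measure on $X(j,T)$. Choose $0<\epsilon\le r_j$ with $\Gamma(\epsilon)<r_{j+1}/2$. Apply Lemma 1 to $R=\Gamma(T)$ and $\epsilon$, and increase $\tau$ so that $\tau>T+2/r_{j+1}$. Let $h\in(0,\epsilon]$ be a small step size. All functions $w$ below are cut off outside a neighborhood of
$$D^*=D\big(R+1,\ T+2(L+1)\tau+3\big).$$
At finitely many stages we discard sets of initial pairs, with total measure at most $2^{-j}$.

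*Rounding time.* Choose a lattice $b+h\mathbb Z$ that carries no mass of the initial time. Retain a compact set of initial pairs whose times avoid this lattice. The move with guess $0$ and $w=A\sin^2(\pi(t-b)/h)$ advances each retained pair toward the next lattice time. As $A\to\infty$, it converges uniformly to the operation of running the system until exactly that time. We first use this limiting operation, and return to finite $A$ at the end.

*Clusters.* The retained runs are kept in finitely many disjoint compact *clusters*. Runs in one cluster have had the same times and guesses since rounding. Different clusters have different current times. Initially, runs are grouped by their lattice time. Repeat the following four operations $\lceil(L+1)\tau/h\rceil$ times.

1. Split each cluster according to a partition of the current $x$-values into half-open cubes of side $h$. By inner regularity, discard a little mass so that each piece is compact. The pieces are the new clusters. Their current $z$-values form disjoint compact sets.
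2. Assign a guess to each cluster by the rule below.
3. Number the clusters $i=1,2,\dots$. Make a move with $w=\lambda i$, and with the assigned guess, near the $z$-values of cluster $i$. For small $\lambda>0$, this adds exactly $\lambda i\le h$ to its time, and all cluster times become distinct.
4. Make a move with $w=h$. Its guess is a smooth $K$-valued function of $t-sh$ that takes the assigned value at each cluster time.

Each repetition lasts between $h$ and $2h$ units of time.

*The rule for guesses.* The *leader* of a cluster is a run in it with least $|\theta|$. The history of a cluster is divided into *epochs*, the first of which begins at the first split. At the start of an epoch, the guess $g$ is set to the parameter of the leader. The *prediction* is the nominal solution for $g$ from the current state of the leader. At each later split, a new epoch begins if the new leader is more than $\epsilon$ from the prediction. Otherwise the guess and prediction are kept. Every retained run has $|g|\le|\theta|$.

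*Bounds during the first $L+1$ epochs.* After each split and assignment, every run is within $\epsilon+h$ of its prediction. Speeds in $D^*$ and along the predictions are bounded independently of $h$. For small $h$, each run thus stays within $2\epsilon$ of its prediction while it remains in $D^*$.

By (N1), an epoch beginning with $|x|\le r$, where $r\ge\epsilon$, therefore has
$$|x|\le\gamma(r)+2\epsilon\le2\gamma(r). \tag{12}$$
For small $h$, rounding changes $x$ by at most $\epsilon$. Hence
$$|x|\le\Gamma\big(\max(|x_0|,\epsilon)\big)\le R \tag{13}$$
during the first $L+1$ epochs, where $x_0$ is the state at the start of the program. In particular, no run leaves $D^*$ during these epochs.

*For small $h$, no run completes $L+1$ epochs.* Suppose otherwise along a sequence $h\to0$. Pass to a subsequence on which the true parameter $\theta$, the guesses $g_0,\dots,g_L$, the epoch boundaries $t_0,\dots,t_{L+1}$, and the states at those times converge. On $[t_a,t_{a+1}]$, the limiting path solves
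$$\dot x=F(x,k(x,t,g_a),t,\theta).$$
It ends at least $\epsilon$ from the nominal solution for $g_a$ with the same starting point. Hence $t_a<t_{a+1}$, and $F(v_a,g_a)\ne F(v_a,\theta)$ at some point $v_a$ of this piece.

For $b>a$, the leader that supplied $g_b$ had the same earlier guesses as the run and was within $h$ of it at every earlier split. The limiting piece therefore also solves the equation with $g_b$ in place of $\theta$. This gives $F(v_a,g_b)=F(v_a,\theta)$. We have an eluder sequence of length $L+1$, a contradiction.

*Conclusion.* Fix such a small $h$. Every retained run has at most $L+1$ epochs, counting the unfinished one, so some epoch lasts at least $\tau$. At its end, $|x|\le3\epsilon$ by (N2). By (12), the final state has $|x|\le\Gamma(\epsilon)<r_{j+1}/2$. Its time exceeds $2/r_{j+1}$, which proves (H1). If $|x_0|\le r_j$, then (13) gives $|x|\le1/(2j)$ throughout, and also $|g|\le|\theta|$. This proves (H2) with a margin.

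The retained set is compact and the target is open. By continuous dependence, (H1) and (H2) still hold when exact rounding is replaced by the move with a sufficiently large finite $A$. Lemma 2(b) completes the proof. ∎
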